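# Least General Linear Pattern Generalizations modulo Associativity, Commutativity and Units: A Complexity Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study higher-order pattern anti-unification of two simply typed λ-terms when finitely many binary symbols on base types satisfy some combination of associativity, commutativity and unit axioms. A generalization is *structurally optimal* if renaming its variable occurrences apart gives a least general linear generalization. We compute such a generalization in polynomial time, for all inputs, in every fixed theory in which no associative-commutative symbol has the same type as a different unital symbol. In each of the remaining theories the task is NP-hard. Without units, a generalization with the largest number of rigid symbol occurrences can be found in time $n^{2+o(1)}$. In every theory with at least one of these axioms, computing an unrestricted least general generalization is NP-hard, and the least general linear ones cannot be listed in output-polynomial time unless P = NP.

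## 1 Introduction

Anti-unification asks for a term of which two given terms are instances, preferably a least general one (an lgg). For simply typed λ-terms, with higher-order patterns as generalizations, the lgg is unique and computable in linear time [4]. Associativity (A), commutativity (C) and units (U) destroy uniqueness. One can then ask for all best answers, or for a single good answer that is cheap to find.

Cerna and Kutsia [8] treat both questions for A, C and AC. They give a complete algorithm and show that the problem is finitary. They then compute a single answer greedily, in quadratic time for C, in cubic time for A, and in time $O(k^{2l}n^2)$ for the total $(k,l)$-distinct fragment of AC. Narrower fragments take linear time. The answer is *$E$-refined*, which means that it is not strictly more general than the syntactic lgg, and it is optimal relative to a choice function that guides the search. Neither property compares it with all other generalizations. For example, if $f$ is commutative, then $f(X,Y)$ is an $E$-refined generalization of $f(a,b)$ and $f(b,a)$.

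We remove the restrictions on the input and prove a global guarantee. Our answer is $E$-refined, and every pattern generalization that improves on it becomes equivalent to it once repeated variables are renamed apart in both. We call a theory *tame* if no AC symbol has the same type as a different unital symbol. All theories of [8] are tame, and so are ACU and all mixtures of A, C, U, AU and CU symbols. For a fixed tame theory the answer is computed in polynomial time (Theorem 10). For every other combination of these axioms the task is NP-hard (Theorem 13).

Without units we can also maximize the number of rigid symbol occurrences, in quadratic time for A and C and in time $n^{2+o(1)}$ with unrestricted AC symbols (Theorem 11). Two natural further requirements, an exact lgg and an output-polynomial list of all linear lggs, cannot be met in any nonempty theory unless P = NP (Theorems 14 and 15). Throughout, equational symbols act on base types, as in the decomposition rules of [8]. We do not improve the linear bounds of [8] on its narrow fragments.

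The journal version [9] of that work adds units and again obtains fast algorithms under restrictions. With two unital symbols, first-order lggs need not exist, whereas the linear variant of unital anti-unification is finitary and is described by tree grammars [10]; see also [7]. Other work on equational generalization concerns order-sorted terms [1], combinations of theories [2] and nominal terms [12]. Several of our tools have predecessors. Specializing a pattern greedily with matching tests goes back to Shinohara's work on words [14], and Fernau et al. [11] relate the cost of finding such patterns to that of matching. Linear AC-matching is polynomial by [5]. The dynamic program in Section 6 follows top-down tree comparison [13] and the use of weighted assignments for unordered goals by Yernaux and Vanhoof [15], who also show that minimizing the number of variables is NP-hard. The main new ingredients are a linear size bound in the presence of units (Lemma 4) and a search for strict specializations (Lemma 9).

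Sections 2 and 3 define the problem and a representation of linear patterns. Section 4 gives rules that work in every theory considered here, and Section 5 implements them for tame theories. Section 6 treats theories without units. Section 7 proves the hardness results.

## 2 Preliminaries

Terms are simply typed and in η-long β-normal form, with infinitely many constants of each type. Free variables are written $X,Y,Z$. A *pattern* is a term in which the arguments of every free variable are distinct bound variables. It is *linear* if no free variable occurs twice. For a pattern $r$, we obtain $\mathrm{lin}(r)$ by giving each occurrence of a free variable its own fresh name.

A *theory* $E$ assigns a nonempty set $Ax(f)\subseteq\{\mathsf A,\mathsf C,\mathsf U\}$ to finitely many constants $f:\delta\to\delta\to\delta$, where $\delta$ is a base type. We say that $f$ is a symbol *on* $\delta$. The axioms are

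$$\mathsf A:\ f(f(x,y),z)=f(x,f(y,z)),\qquad \mathsf C:\ f(x,y)=f(y,x),\qquad \mathsf U:\ f(x,e_f)=x=f(e_f,x).$$

The constant $e_f$ is a *unit*, and different symbols may share one. We call $f$ *unital* if $\mathsf U\in Ax(f)$, and *AC* if $\mathsf A,\mathsf C\in Ax(f)$. A symbol can be both. The theory is fixed in all complexity statements.

**Definition 1 (Tame theory).** $E$ is *tame* if there are no two distinct symbols $f,g$ on the same type such that $f$ is AC and $g$ is unital.

The *U-normal form* $u{\downarrow}$ results from exhaustively replacing $f(v,e_f)$ and $f(e_f,v)$ by $v$. *Flattening* merges nested applications of an associative symbol. As usual, $u=_Ev$ holds iff the flattened U-normal forms agree up to the order of arguments of commutative symbols. This is decidable in polynomial time. Terms are unflattened unless we say otherwise.

For an AC symbol $f$, the *$f$-factors* of $u$ are the arguments of its flattened U-normal form if that has head $f$. The unit $e_f$, if there is one, has no $f$-factors. Any other term is its own single $f$-factor.

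We write $r\preceq u$ if $r\sigma=_Eu$ for some substitution $\sigma$, and $\simeq$ for the induced equivalence. A *generalization* of $t$ and $s$ is a pattern $r$ with $r\preceq t$ and $r\preceq s$. It is an *lgg* if every generalization $r'$ with $r\preceq r'$ satisfies $r'\simeq r$. A *linear lgg* is defined in the same way within the linear patterns. Following [8], $r$ is *at least as good as* $g$ if it is not strictly more general than $g$, and it is *$E$-refined* if it is at least as good as the syntactic lgg.

**Definition 2 (Structural optimality).** A generalization $r$ is *structurally optimal* if $\mathrm{lin}(r)$ is a linear lgg.

Our problem is the following.

**Given:** terms $t$ and $s$ of the same type, of total length $n$.

**Find:** a structurally optimal, $E$-refined generalization of $t$ and $s$.

## 3 Linear Patterns as Schemes

We name a bound variable by its type and by the number of binders above its own binder. The *context* of a subterm is the list of bound variables in scope. No axiom moves a subterm across a binder, so the axioms preserve names and contexts. Since λ-prefixes are determined by types and contexts, we omit them, including the common prefix of $t$ and $s$. Thus each node of a term is a head applied to arguments, and it has a base type and a context.

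A *scheme* is such a tree in which the heads are constants or bound variables, and a leaf may also be a *hole* $\square_V$, where $V$ is a subset of its context. We write $|p|$ for the number of nodes of $p$. The set $\mathrm{var}(p)$ consists of the variables of the context of $p$ that occur in $p$, as heads or in subscripts. Holes behave as constants with respect to $=_E$.

The scheme $\mathrm{sch}(u)$ of a term $u$ is obtained by replacing each maximal subterm headed by a free variable with $\square_V$, where $V$ consists of the context variables occurring in that subterm. Every scheme is the scheme of a linear pattern.

A *filling* of $p$ replaces each hole $\square_V$, independently of the others, by a scheme $q$ of the same type and context with $\mathrm{var}(q)\subseteq V$. We write $p\sqsubseteq p'$ if some filling of $p$ is $E$-equal to $p'$.

Each variable of an axiom occurs exactly once on each side. Hence a proof of an equality between schemes induces a bijection between their holes, and it remains a proof when corresponding holes are filled alike. It follows that $\sqsubseteq$ is a preorder. It is also preserved by placing both sides in a surrounding scheme.

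**Lemma 3.** For a linear pattern $r$ and a term $u$ of the same type, $r\preceq u$ iff $\mathrm{sch}(r)\sqsubseteq\mathrm{sch}(u)$.

*Proof.* Let $r\sigma=_Eu$. Then $\mathrm{sch}(r\sigma)$ is a filling of $\mathrm{sch}(r)$. An axiom step below a free variable does not change the scheme, and any other step is a step on schemes. So $\mathrm{sch}(r\sigma)=_E\mathrm{sch}(u)$.

Conversely, take a filling of $\mathrm{sch}(r)$ that is $E$-equal to $\mathrm{sch}(u)$. Put the removed subterms of $u$ back into the corresponding holes. The resulting term is $E$-equal to $u$. It arises from $r$ by replacing each $X(\vec x)$ by a term $w$ whose context variables are among $\vec x$. Since $r$ is linear, the assignments $X\mapsto\lambda\vec x.w$ define the required substitution. ∎

In particular, for a linear $r$ and a pattern $r'$, we have $r\preceq r'$ iff $r\preceq\mathrm{lin}(r')$. This gives the guarantee stated in the introduction: if $r$ is structurally optimal and $r'$ is any generalization with $r\preceq r'$, then $\mathrm{lin}(r')\simeq\mathrm{lin}(r)$.

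From now on $t$ and $s$ also denote their schemes. A scheme $r$ is a *generalization* if $r\sqsubseteq t$ and $r\sqsubseteq s$. By Lemma 3, the linear lggs correspond to the $\sqsubseteq$-maximal generalizations.

A head is *stable* if it is neither a unit nor a unital symbol. The axioms preserve the occurrences of stable heads, together with their contexts. Thus each stable head occurs in $t$ at least as often as in any generalization. Moreover, every context in a generalization occurs in $t$, so it has at most $n$ variables.

## 4 Equational Refinement Rules

In this section $E$ need not be tame. Let $r$ be a generalization and $H=\square_V$ one of its holes. Write $r[q]$ for the result of replacing $H$ by $q$. A scheme $q$ is a *refinement* of $H$ if $\mathrm{var}(q)\subseteq V$ and $r[q]$ is a generalization. It is *proper* if $q\not\sqsubseteq\square_V$.

With units, a larger scheme need not be more specific. If $f$ is unital, then $f(\square_V,\square_V)$ is a refinement that is never proper. In contrast, $f(\square_{\{x\}},\square_{\{y\}})$ properly refines the generalization $\square_{\{x,y\}}$ of $x$ and $y$. Proper refinements may also use symbols absent from the input. If $f,g,h$ have distinct units, then $f(g(e_f,\square_\emptyset),h(e_f,\square_\emptyset))$ properly refines the generalization $\square_\emptyset$ of $g(e_f,a)$ and $h(e_f,b)$.

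The following rules act on U-normal generalizations.

**Era: Erasure**
$$r\Longrightarrow r[e]{\downarrow},$$
where the unit $e$ is a refinement of a hole of $r$.

**Ref: Refinement**
$$r\Longrightarrow r[q]{\downarrow},$$
where Era does not apply to $r$, and $q$ is a proper refinement of a hole of $r$.

A U-normal generalization is *clean* if Era does not apply to it.

**Lemma 4.** A clean generalization $r$ of $t$ and $s$ has at most $9N$ nodes, where $N=|t|+|s|$.

*Proof.* Fix fillings of $r$ that are $E$-equal to $t$ and to $s$. Each node of $r$ then has a pair of *values*, left and right, namely the U-normal forms of its two filled subschemes. Cleanness says that, for every choice of such fillings, no hole has values $(e,e)$ with $e$ a unit.

Call a node *left-active* if it has a stable head, or it is a hole whose left value is not a unit, or it has a unital head $f$ and neither child has left value $e_f$. Let $\omega$ count the nodes other than units in the left value of a node. At a non-hole node, $\omega$ is the sum of $\omega$ over the children, plus one if the node is left-active. At a hole, $\omega$ is positive exactly when the hole is left-active. So there are at most $|t|$ left-active nodes, and a left value is a unit iff the subtree contains no left-active node.

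Define *right-active* symmetrically. Call a node *active* if it is left- or right-active, and *idle* if its subtree has no active node. There are at most $N$ active nodes, and a node is idle iff both its values are units.

*(a) A node with values $(e,e)$, where $e$ is a unit, is the leaf $e$.* If its subtree has no holes, this follows from U-normality. Otherwise all its holes have unit values. Use their left values on the right as well. The values of the node do not change, and we contradict cleanness.

An inactive inner node has a unital head $f$. One child has left value $e_f$, and one has right value $e_f$. Neither child is the leaf $e_f$, so by (a) these are different children. Therefore:

*(b) If an inactive inner node has head $f$ and values $(u,v)$, then its children have values $(e_f,v)$ and $(u,e_f)$, in some order. Neither child is a unit leaf.*

*(c) Idle nodes are leaves.* Otherwise take a lowest idle inner node, with head $f$ and unit values $(u,v)$. By (b), its children are holes. Refill them with values $(e_f,e_f)$ and $(u,v)$. This preserves the values of the node and contradicts cleanness.

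Call an inactive inner node with exactly one idle child a *link*. By (b) and (c), this child is a hole.

*(d) No child of a link is a link.* Let a link have head $f$ and values $(u,v)$. By left-right symmetry, assume that its idle child $H$ has values $(u,e_f)$. Then $u$ is a unit, and the other child has values $(e_f,v)$ with $v$ not a unit. Suppose that this child is a link with head $g$. By (b), its idle child $H'$ has values $(e_f,e_g)$, and its other child has values $(e_g,v)$. Change the left value of $H'$ to $u$ and that of $H$ to $e_f$. The upper link still has values $(u,v)$, but $H$ now has values $(e_f,e_f)$, a contradiction.

If the root is idle, then $|r|=1$. Otherwise the non-idle nodes form a tree $T$ whose leaves are active. Fewer than $N$ nodes of $T$ have two or more children in $T$, and every other inactive node of $T$ is a link. So $T$ has fewer than $2N$ non-links and, by (d), fewer than $2N$ links. By (c), every node of $r$ except the root is a child of a node of $T$. The unital nodes of $T$ have fewer than $8N$ children in total. The stable nodes have at most $|t|$, since their heads occur at least as often in $t$. ∎

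**Theorem 5 (Termination).** Every derivation is finite and contains $O(n^3)$ applications of Ref.

*Proof.* Era removes a hole, so it suffices to count the applications of Ref. Suppose Ref replaces the hole $H=\square_V$ of a clean $r$ by $q$.

Until the next clean scheme is reached, the current scheme has the form $r[q']$, where $q'$ is U-normal, $q\sqsubseteq q'$ and $\mathrm{var}(q')\subseteq V$. Indeed, $q'$ is never a unit, because $r$ is clean, so normalization does not affect the surrounding part. Nor can Era apply to a hole outside $q'$. If it could, replacing that hole by the same unit in $r$ would give a more general scheme, hence a generalization, and $r$ would not be clean.

Since $q$ is proper, $q'\not\sqsubseteq\square_V$. So in passing to the next clean scheme, either the number of non-hole nodes grows, or the only change is that one subscript shrinks. By Lemma 4, the first happens at most $9n$ times. The second happens at most $9n^2$ times in a row. ∎

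**Theorem 6 (Soundness).** If $r_0\Longrightarrow^*r$ and no rule applies to $r$, then $r_0\sqsubseteq r$ and $r$ is a maximal generalization.

*Proof.* Each step produces a generalization that is $E$-equal to a filling of its predecessor. For maximality, let $r'$ be a generalization that is $E$-equal to the filling of the holes $H_i=\square_{V_i}$ of $r$ by schemes $q_i$. Filling only $H_i$ gives a scheme $\sqsubseteq r'$, so $q_i$ is a refinement of $H_i$. No rule applies, so $q_i\sqsubseteq\square_{V_i}$ for all $i$. Hence $r'\sqsubseteq r$. ∎

**Theorem 7 (Completeness).** Let $\Gamma$ be the context of the roots of $t$ and $s$. For every generalization $p$, some derivation from $\square_\Gamma$ ends in a maximal generalization $r$ with $p\sqsubseteq r$. Up to equivalence, there are finitely many maximal generalizations.

*Proof.* If $t$ and $s$ are both $E$-equal to a unit $e$, apply Era to obtain $e$. Otherwise $\square_\Gamma$ is clean. If $p\sqsubseteq\square_\Gamma$, any derivation will do, and if not, begin with Ref for $q=p$. Theorems 5 and 6 complete the derivation. Its result has at most $9n$ nodes, and their labels range over a finite set determined by $E$ and $t$. ∎

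## 5 Tame Theories: Optimality in Polynomial Time

Let $E$ be tame. Each base type $\delta$ then falls under at least one of three cases:

1. There is no unital symbol on $\delta$.
2. There is exactly one unital symbol on $\delta$, and it is the only AC symbol on $\delta$.
3. There is no AC symbol on $\delta$.

### 5.1 Matching

The *pieces* of a scheme $u$, each taken with its context, are:

- the subschemes of its flattened U-normal form;
- the segments $f(u_i,\dots,u_j)$, $i<j$, of such a subscheme $f(u_1,\dots,u_m)$, where $f$ is associative and not commutative;
- the units, in each context that occurs in $u$.

There are $O(|u|^2)$ pieces. If $f$ has axioms but is not AC, and a piece $w$ satisfies $w=_Ef(w_1,w_2)$, then $w_1$ and $w_2$ are pieces up to $=_E$. Indeed, either one of them is $e_f$ and the other is $w$, or $w$ has head $f$ and they are arguments or segments of $w$.

**Lemma 8.** For tame $E$, the relation $p\sqsubseteq u$ is decidable in polynomial time. Moreover, in every filling of $p$ that is $E$-equal to $u$, each hole whose type falls under case 3 receives a piece of $u$, up to $=_E$.

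*Proof.* Put $p$ in U-normal form and flatten its AC symbols only. We decide $p'\sqsubseteq w$ bottom-up, for all subschemes $p'$ of $p$ and all pieces $w$ of the same type and context.

- For $p'=\square_V$, test $\mathrm{var}(w)\subseteq V$.
- If the head of $p'$ is not a binary symbol with axioms, compare the heads and then the corresponding arguments.
- If $p'=f(p_1,p_2)$, where $f$ has axioms but is not AC, try all pieces $w_1,w_2$ with $w=_Ef(w_1,w_2)$.

It remains to treat $p'=f(p_1,\dots,p_k)$ with $f$ AC. Let $w_1,\dots,w_m$ be the $f$-factors of $w$. They are pieces. A non-hole $p_i$ is not $e_f$ and does not have head $f$. By tameness its head is not unital. So each of its fillings contributes exactly one $f$-factor. A hole $p_i$ may receive any collection of factors $w_j$ with $p_i\sqsubseteq w_j$, and this collection must be nonempty unless $f$ is unital.

Let $I$ consist of the indices of the non-holes if $f$ is unital, and of all indices otherwise. Let $J$ consist of the $j$ for which no hole $p_i$ satisfies $p_i\sqsubseteq w_j$. Then $p'\sqsubseteq w$ iff the bipartite graph
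$$\{(i,j): i\in I,\ p_i\sqsubseteq w_j\}$$
has a matching that covers $I$ and $J$. Given a filling, choose for each $i\in I$ one of the factors it receives. Given a matching, hand every unmatched factor to a hole that accepts it, and fill any unused hole with $e_f$. The existence of the matching is decided by a maximum-weight matching, with weight 2 on edges into $J$ and weight 1 on the others.

Read top-down, the same case analysis shows that whenever a node is filled to a piece, so are its children, except possibly holes directly below an AC symbol. This proves the second claim. ∎

### 5.2 Finding Proper Refinements

**Lemma 9.** Let $E$ be tame and let $H=\square_V$ be a hole of a clean generalization $r$. In time polynomial in $n$, one can find a proper refinement of $H$ or determine that there is none.

*Proof.* Let $H$ have type $\delta$, and let $Z$ consist of $\square_V$ and the units of type $\delta$. For $q$ with $\mathrm{var}(q)\subseteq V$, define its *profile* as $\pi(q)=\{z\in Z:q\sqsubseteq z\}$. A refinement is proper iff its profile omits $\square_V$. Profiles are computed as follows:

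- $\pi(\square_V)=Z$, and $\pi(\square_W)=Z\setminus\{\square_V\}$ for $W\subsetneq V$.
- $\pi(e)=\{e\}$ for a unit $e$, and $\pi(q)=\emptyset$ if $q$ has a stable head.
- For unital $f$, we have $z\in\pi(f(q_1,q_2))$ iff one of $\pi(q_1),\pi(q_2)$ contains $e_f$ and the other contains $z$.

Call the following $O(n)$ schemes of type $\delta$ *elementary*: the hole $\square_V$, the holes $\square_{V\setminus\{x\}}$ for $x\in V$, the units, and the schemes $\hat h=h(\square,\dots,\square)$. Here $h$ is a stable head of $t$ that is a constant or belongs to $V$. The subscript of each hole of $\hat h$ consists of $V$ and the variables bound by the λ-prefix of that argument.

Let $\mathrm{var}(q)\subseteq V$, and let the stable heads of $q$ occur in $t$. Form $q^\circ$ by replacing each maximal subscheme with a stable head $h$ by $\hat h$, and each remaining hole $\square_W$, $W\neq V$, by $\square_{V\setminus\{x\}}$ for some $x\in V\setminus W$. Then $q^\circ\sqsubseteq q$ and $\pi(q^\circ)=\pi(q)$. So it suffices to search among schemes built from elementary ones with the unital symbols on $\delta$.

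*Case 1.* Only the elementary schemes remain. Test each of them by Lemma 8.

*Case 2.* Let $f$ be the unital symbol, and let a proper refinement $q$ be an $f$-product of elementary schemes. If some $\hat h$ is among them, then $f(\hat h,\square_V)\sqsubseteq q$, and this scheme has empty profile. Otherwise $\square_V$ is not among them, as $q$ is proper. Let $q_V$ be the $f$-product of all $\square_{V\setminus\{x\}}$, $x\in V$, which is $e_f$ if $V=\emptyset$. Then $q_V\sqsubseteq q$ and $\square_V\notin\pi(q_V)$. So it suffices to test $q_V$ and the schemes $f(\hat h,\square_V)$.

*Case 3.* We fill a table indexed by $(\ell,u,v,P)$. Here $1\le\ell\le9n$, $P\subseteq Z$, and $u,v$ are pieces of $t,s$, respectively, with the type and context of $H$. The entry holds one scheme $q$ built from exactly $\ell$ elementary schemes such that $q\sqsubseteq u$, $q\sqsubseteq v$ and $\pi(q)=P$, if such a scheme exists.

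For $\ell=1$, use Lemma 8. For $\ell>1$, try all unital $f$, all splittings $\ell=\ell_1+\ell_2$, all decompositions $u=_Ef(u_1,u_2)$ and $v=_Ef(v_1,v_2)$ into pieces, and all pairs of entries for $(\ell_i,u_i,v_i,P_i)$. This is exhaustive by the closure property of pieces and the rules for profiles. It takes polynomial time, because $|Z|$ depends only on $E$.

Call an entry *good* if $r[u]\sqsubseteq t$, $r[v]\sqsubseteq s$ and $\square_V\notin P$. The scheme in a good entry is a proper refinement. Conversely, let $q$ be a proper refinement. Fillings of $r[q]$ are fillings of $r$, so Lemma 8 gives pieces $u,v$ with $q\sqsubseteq u$, $q\sqsubseteq v$, $r[u]\sqsubseteq t$ and $r[v]\sqsubseteq s$. Apply Era exhaustively to $q{\downarrow}$, regarded as a generalization of $u$ and $v$. The result $q'$ has at most $9n$ nodes by Lemma 4. Since $q\sqsubseteq q'$, we have $\square_V\notin\pi(q')$. Hence $(q')^\circ$ shows that some good entry is nonempty. ∎

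**Theorem 10 (Main theorem).** Let $E$ be a fixed tame theory. Given terms $t,s$ and any generalization $g$ of them, one can compute in polynomial time a structurally optimal generalization $r$ such that $\mathrm{lin}(g)\preceq r$ and $r$ is at least as good as $g$. In particular, a structurally optimal $E$-refined generalization of any two terms of the same type is computable in polynomial time.

*Proof.* Run the rules from $\mathrm{sch}(g){\downarrow}$, using Lemma 8 for Era and Lemma 9 for Ref. There are $O(n^3)$ applications of Ref. Each inserts a scheme of polynomial size into a scheme with at most $9n$ nodes, and each application of Era removes a hole. The total time is therefore polynomial.

By Theorem 6 and Lemma 3, the result is the scheme of a linear lgg $r'$ with $\mathrm{lin}(g)\preceq r'$. Test $r'\preceq g$ by Lemmas 3 and 8. If this holds, then $\mathrm{lin}(g)\simeq r'$, so $g$ is structurally optimal and we return it. Otherwise return $r'$, which is not more general than $g$. For the last claim, let $g$ be the syntactic lgg [4]. ∎

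The test in this proof also decides whether $g$ is structurally optimal. Taking for $g$ the output of a greedy procedure from [8], one thus either certifies that output or obtains a generalization whose linearization is strictly less general.

## 6 Unit-Free Case

In this section $E$ has no unital symbols, as in [8]. The *weight* of a scheme is its number of non-hole nodes, counted before flattening. The weight of a pattern is that of its scheme, so it counts the rigid symbol occurrences. Weight is now invariant under $=_E$. A filling never lowers it, and a filling that preserves it only shrinks subscripts.

Let $\Delta$ be the largest number of arguments of an AC symbol in the flattened input, or 1 if no AC symbol occurs.

**Theorem 11.** Let $E$ have no unital symbols.

1. An $E$-refined generalization of maximum weight is computable in time $O(\Delta n^2)$, and also in time $n^{2+o(1)}$. If the input contains no λ, it is structurally optimal.
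2. For arbitrary input, a generalization that is $E$-refined, of maximum weight and structurally optimal is computable in time $O(\Delta n^3)$.

*Proof.* (1) Flatten the input. For subschemes $u$ of $t$ and $v$ of $s$ with the same type and context, let $\mu(u,v)$ be the maximum weight of a common generalization. It is 0 if one of them is a hole or their heads differ. Otherwise write $u=f(u_1,\dots,u_a)$, $v=f(v_1,\dots,v_b)$ and $\mu_{ij}=\mu(u_i,v_j)$.

If $f$ has no axioms, then $\mu(u,v)=1+\sum_i\mu_{ii}$. If $Ax(f)=\{\mathsf C\}$, then $\mu(u,v)=1+\max(\mu_{11}+\mu_{22},\mu_{12}+\mu_{21})$.

If $f$ is associative, a flattened generalization $f(p_1,\dots,p_k)$ divides both argument lists into $k$ nonempty blocks. A non-hole $p_i$ receives one argument on each side. The weight is $k-1$ plus the weights of the $p_i$.

For $Ax(f)=\{\mathsf A\}$ the blocks are consecutive. Put $D(0,0)=0$, let the other entries with a zero index be $-\infty$, and set
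$$D(i,j)=1+\max\Bigl\{D(i-1,j-1)+\mu_{ij},\ \max_{i'<i,\ j'<j}D(i',j')\Bigr\}.$$
The first alternative ends with the pair $u_i,v_j$, and the second with a hole. Thus $\mu(u,v)=D(a,b)-1$. Maintaining prefix maxima gives time $O(ab)$.

For AC, assume $a\le b$. Then $\mu(u,v)=a-1+W$, where $W$ is the maximum weight of a matching for $(\mu_{ij})$ with $a$ edges if $a=b$, and with $a-1$ edges if $a<b$. For the upper bound, note that $k\le a$, that the non-holes define a matching, and that some $p_i$ is a hole if $a<b$. The weights are nonnegative, so this matching can be extended to the stated size. For the lower bound, generalize the matched pairs optimally and, if $a<b$, cover the remaining arguments by one hole. The Hungarian method finds $W$ in time $O(a^2b)$.

The products $ab$ sum to $O(n^2)$ over all pairs, which gives time $O(\Delta n^2)$. Alternatively, minimum-cost flow with $m$ edges, unit capacities and integer costs bounded by $n$ takes deterministic time $m^{1+o(1)}\log^{O(1)}n$ [6]. This gives $n^{2+o(1)}$ in total.

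Backtracking produces a scheme $p$ of maximum weight. Each hole gets as its subscript the context variables occurring in its two blocks. Let $g$ be the syntactic lgg. Return $g$ if it has the same weight as $p$. Otherwise return the linear pattern of $p$, which is heavier and hence not more general than $g$. Without λ all subscripts are empty, so every generalization of maximum weight is structurally optimal.

(2) The subscripts of $p$ have total size $O(n)$. Go once through all pairs of a hole and a variable in its subscript, and delete the variable if the result is still a generalization. A deletion that fails would also fail later. Any generalization that fills the final scheme has the same weight, so it can only shrink subscripts, and this is now impossible. Thus the final scheme is maximal. Compare it with $g$ as in Theorem 10.

Each of these $O(n)$ matching tests takes time $O(\Delta n^2)$, since without units it suffices to compare subschemes of the flattened schemes. A hole is compared with all subschemes in one traversal. AC symbols are handled as in Lemma 8. For associative lists $p_1,\dots,p_k$ and $w_1,\dots,w_m$, the prefixes of positive lengths $i,j$ match iff $p_i\sqsubseteq w_j$ and either those of lengths $i-1,j-1$ match, or $p_i$ is a hole and those of lengths $i,j-1$ match. This takes time $O(km)$. ∎

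The exponent 2 in part (1) is conditionally optimal.

**Proposition 12.** Let $Ax(f)=\{\mathsf A\}$. Under the Strong Exponential Time Hypothesis, a generalization of maximum weight cannot be computed in time $O(n^{2-\varepsilon})$ for any $\varepsilon>0$.

*Proof.* Given nonempty words $x$ and $y$, regard their letters as unary constants and put
$$t=f(a,x_1(c),a,\dots,x_{|x|}(c),a),\qquad s=f(b,y_1(c),b,\dots,y_{|y|}(c),b).$$
The non-hole arguments of a generalization align $M$ pairs of equal letters and leave $M+1$ gaps. A gap with $i$ letters of $x$ and $j$ letters of $y$ accommodates up to $2\min(i,j)+1$ holes. Let $S$ be the sum of these minima. The best weight for this alignment is $4M+2S$, and its edit cost is $|x|+|y|-2M-S$. So the maximum weight is $2(|x|+|y|-\mathrm{ed}(x,y))$, where $\mathrm{ed}$ is the edit distance. Under the hypothesis, edit distance has no $O(n^{2-\varepsilon})$ algorithm [3]. ∎

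## 7 Intractable Cases

All terms in this section are first-order and use one base type. Newly named constants have no axioms and are not units. Each NP-hardness proof solves an NP-complete problem in polynomial time with one call to the generalization procedure.

### 7.1 Theories That Are Not Tame

**Theorem 13.** If $E$ is not tame, computing a structurally optimal generalization is NP-hard.

*Proof.* Let $f$ be AC and let $g\neq f$ be unital on the same type. Take an instance of Exact Cover by 3-Sets with elements $a_1,\dots,a_{3m}$ and $k\ge m\ge1$ triples. Let $B_i$ be the $f$-product of the $i$-th triple, and put
$$t=f\bigl(g(X_1,B_1),\dots,g(X_k,B_k),\,g(d,Y_1),\dots,g(d,Y_m)\bigr),$$
$$s=f\bigl(a_1,\dots,a_{3m},\,g(d,B_1),\dots,g(d,B_k)\bigr).$$

We claim that $t\preceq s$ iff there is an exact cover. Given a cover, send $X_i$ to $e_g$ for the chosen triples and to $d$ for the others, and send the $Y_j$ to the $m$ chosen $B_i$. Conversely, let $t\sigma=_Es$. The instance of $g(X_i,B_i)$ contributes the three elements of its triple as $f$-factors if $X_i\sigma=_Ee_g$, and one $g$-headed factor otherwise. The instance of $g(d,Y_j)$ is $d$ or is $g$-headed. Hence the triples with $X_i\sigma=_Ee_g$ cover every element exactly once.

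Let $r$ be the linearization of a structurally optimal generalization. Say that $r$ *passes* if all its $f$-factors have head $g$ and they can be paired bijectively with those of $t$, each being an instance of its partner. A flattened, U-normal, $g$-headed term is an instance of $g(X_i,B_i)$ iff its last argument is $E$-equal to $B_i$. It is an instance of $g(d,Y_j)$ iff its first argument is $d$. If $g$ is commutative, any argument may be used in either test. So passing is decidable by bipartite matching.

If $r$ passes, then $t\preceq r\preceq s$, because $t$ is linear. Conversely, let $t\preceq s$. Then $t$ is itself a linear generalization, so $r\simeq t$. Write $r=_Et\theta$ and $t=_Et\theta\rho$. No $f$-factor of $t$ is a constant, so $\theta$ sends no variable of $t$ to a term $E$-equal to $e_g$. Therefore $r$ passes. ∎

Theorems 10 and 13 give the dichotomy: if P ≠ NP, structurally optimal generalizations are computable in polynomial time exactly in the tame theories.

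### 7.2 Repeated Variables and Complete Sets

Fix a symbol $f$ with $Ax(f)\neq\emptyset$. For $m\ge2$ we define a term $S(w_1,\dots,w_m)$ and a one-place context $K_m[\cdot]$. Let $B$ be a complete binary $f$-tree of depth $D=\lceil\log_2m\rceil$ whose leaves list all the $w_j$, with repetitions if needed.

- If $f$ is commutative, let $S=B$, and let $K_m$ nest $f(\cdot,Z)$ to depth $D$.
- Otherwise, if $f$ is unital, let $S=B$, and let $K_m$ nest $f(Z,f(\cdot,Z'))$ to depth $D$.
- Otherwise $f$ is associative. Let $S=f(d,f(B,d))$ and $K_m=f(Z,f(\cdot,Z'))$.

Each occurrence of $Z$ or $Z'$, in each copy of $K_m$, is a fresh variable. For every $j$, these variables can be instantiated so that $K_m[w_j]$ becomes $E$-equal to $S(w_1,\dots,w_m)$. In the second case, setting $Z$ or $Z'$ to $e_f$ selects the left or the right subtree.

**Theorem 14.** If $E$ has at least one axiom, it is NP-hard to return a generalization that is an lgg whenever an lgg exists.

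*Proof.* Take a graph with edges $(u_1,v_1),\dots,(u_m,v_m)$. Let $S_0$ be $S$ applied to the six terms $\kappa(c,c')$, where $c\neq c'$ range over three colours. Put
$$t=h\bigl(K_6[\kappa(X_{u_1},X_{v_1})],\dots,K_6[\kappa(X_{u_m},X_{v_m})]\bigr),\qquad s=h(S_0,\dots,S_0).$$
Let $r$ be the U-normal form of the returned generalization. Accept if $r=h(r_1,\dots,r_m)$, each $r_i$ contains exactly one $\kappa$, and the arguments of these occurrences that correspond to the same vertex are $E$-equal. This test is polynomial.

Suppose we accept. Let $w_u$ be an argument corresponding to the vertex $u$, and let $r\sigma=_Es$. Each $\kappa(w_{u_i}\sigma,w_{v_i}\sigma)$ is $E$-equal to a $\kappa$-headed subterm of $s$. So $u\mapsto w_u\sigma$ properly colours the non-isolated vertices.

If the graph is 3-colourable, then $t\preceq s$. Hence $t$ is an lgg and every lgg is equivalent to it, so $r=_Et\theta$ for some $\theta$. Since $r\preceq t$, the term $r$ has at most $m$ occurrences of $\kappa$. These must be the $\kappa(X_{u_i}\theta,X_{v_i}\theta)$, and we accept. ∎

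**Theorem 15.** If $E$ has at least one axiom, counting the linear lggs up to equivalence is #P-hard. Unless P = NP, one representative of each class cannot be listed in time polynomial in $n$ and the number of classes.

*Proof.* We use schemes, writing $\square$ for $\square_\emptyset$. Let the unary constant $\kappa$ be absent from $u,v_1,\dots,v_m$. Let $Q$ be the set of schemes $q$ with $q\sqsubseteq u$ and $q\sqsubseteq v_j$ for some $j$.

*Claim.* Up to equivalence, the maximal generalizations of $K_m[\kappa(u)]$ and $S(\kappa(v_1),\dots,\kappa(v_m))$ correspond bijectively, through $q\mapsto K_m[\kappa(q)]$, to the maximal elements of $Q$.

Each such image is a generalization. The map preserves and reflects $\sqsubseteq$, since $\kappa$ occurs just once in an image. It remains to show that every generalization $r$ is $\sqsubseteq$ some image. Take a filling of $r$ that is $E$-equal to $K_m[\kappa(u)]$. It contains one $\kappa$, and replacing the argument of that occurrence by any $q$ gives a scheme $E$-equal to $K_m[\kappa(q)]$. If the occurrence belongs to $r$, let $q$ be its argument in $r$. Otherwise let $q=\square$. In both cases $q\in Q$ and the modified scheme is a filling of $r$. This proves the claim.

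Take a second unary constant $\kappa'$ and put
$$T=K_2[\kappa'(c(a,b))],\qquad T'=S\bigl(\kappa'(c(a,\square)),\kappa'(c(\square,b))\bigr).$$
By the claim, their maximal generalizations are $P_0=K_2[\kappa'(c(a,\square))]$ and $P_1=K_2[\kappa'(c(\square,b))]$. These are incomparable and strictly more general than $T$.

Now take a formula in conjunctive normal form with $N\ge4$ variables and $m\ge1$ distinct clauses, each on three distinct variables. With $h$ of arity $N$, put $u=h(T,\dots,T)$ and $v_0=h(T',\dots,T')$. For the $j$-th clause, obtain $v_j$ from $u$ by putting $P_0$ at the positions of its positive literals and $P_1$ at those of its negative literals.

The maximal generalizations of $u$ and $v_0$ are the schemes $A_\alpha=h(P_{\alpha_1},\dots,P_{\alpha_N})$ for $\alpha\in\{0,1\}^N$. For $j\ge1$, the only maximal generalization of $u$ and $v_j$ is $v_j$. The schemes $v_1,\dots,v_m$ are pairwise incomparable. None is $\sqsubseteq$ any $A_\alpha$, because each retains an argument $T$. Finally, $A_\alpha\sqsubseteq v_j$ iff $\alpha$ falsifies the $j$-th clause.

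Applying the claim to $u$ and $v_0,\dots,v_m$ gives an instance whose number of classes is $m$ plus the number of satisfying assignments. This proves #P-hardness. An output-polynomial enumerator could be run for the time allowed for $m$ classes. The formula is unsatisfiable iff it halts within that time with exactly $m$ outputs. ∎

## 8 Conclusion

For fixed theories built from associativity, commutativity and units on base types, tameness is the exact condition, assuming P ≠ NP, under which structurally optimal higher-order pattern generalizations are computable in polynomial time. No restriction on the input terms is needed. As soon as there is one axiom, neither an exact lgg nor an output-polynomial list of the linear lggs can be obtained efficiently under the same assumption.

We have not optimized the degree of the polynomial in the presence of units. It also remains open whether, without units, structural optimality can be reached in almost quadratic time for inputs with binders.

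## References

1. M. Alpuente, S. Escobar, J. Espert, J. Meseguer. A modular order-sorted equational generalization algorithm. *Inf. Comput.* 235, 2014.
2. M. Ayala-Rincón, D. M. Cerna, T. Kutsia, C. Ringeissen. Combining generalization algorithms in regular collapse-free theories. FSCD 2025.
3. A. Backurs, P. Indyk. Edit distance cannot be computed in strongly subquadratic time (unless SETH is false). *SIAM J. Comput.* 47, 2018.
4. A. Baumgartner, T. Kutsia, J. Levy, M. Villaret. Higher-order pattern anti-unification in linear time. *J. Autom. Reasoning* 58, 2017.
5. D. Benanav, D. Kapur, P. Narendran. Complexity of matching problems. *J. Symb. Comput.* 3, 1987.
6. J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, A. Sidford. A deterministic almost-linear time algorithm for minimum-cost flow. FOCS 2023.
7. J. Burghardt. E-generalization using grammars. *Artif. Intell.* 165, 2005.
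8. D. M. Cerna, T. Kutsia. Higher-order equational pattern anti-unification. FSCD 2018; arXiv:1801.07438.
9. D. M. Cerna, T. Kutsia. Higher-order pattern generalization modulo equational theories. *Math. Struct. Comput. Sci.* 30, 2020.
10. D. M. Cerna, T. Kutsia. Unital anti-unification: type and algorithms. FSCD 2020.
11. H. Fernau, F. Manea, R. Mercaş, M. L. Schmid. Revisiting Shinohara's algorithm for computing descriptive patterns. *Theor. Comput. Sci.* 733, 2018.
12. D. Nantes-Sobrinho, M. Schmidt-Schauß, A. Baumgartner, T. Kutsia. Generalization problems with atom-variables in languages with binders and equational theories. arXiv:2502.19306, 2025.
13. S. M. Selkow. The tree-to-tree editing problem. *Inf. Process. Lett.* 6, 1977.
14. T. Shinohara. Polynomial time inference of extended regular pattern languages. LNCS 147, 1983.
15. G. Yernaux, W. Vanhoof. Anti-unification of unordered goals. CSL 2022.
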